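# Elementary proofs of the numerical rank and Nyström error bounds for class-specific kernel spectral regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Wu (2022) justify their low-rank method for kernel spectral regression by two theorems. One bounds the numerical rank of a Gaussian kernel matrix in terms of a clustering of the data, and the other bounds the error of a modified Nyström method. We give short, self-contained proofs of both, with better bounds. First, the rank theorem follows from one variance identity, applied to the data and to their feature vectors. Second, the Nyström theorem follows from running a Kaczmarz iteration on the sampled indices. This argument treats sampling without replacement directly, and it uses no matrix concentration theorem, Golden–Thompson inequality or Lieb concavity theorem. We also show that a misprint in the published Nyström statement has to be corrected.

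**Keywords** Kernel matrix · Numerical rank · Nyström method · Sampling without replacement · Kaczmarz method

## 1 Introduction

Class-specific kernel methods for face verification lead to regression problems with large kernel matrices. Replacing such a matrix by one of low rank raises two questions: which rank should be used, and how accurate is an approximation built from a few random columns? Li and Wu (2022) answer the first in their Theorem 4.2, which they present as their main theorem on numerical rank, and the second in their Theorem 4.4. Their low-rank analysis rests on both results, so we treat both.

The connection between clustering and low rank has a long history. Zha et al. (2001) bounded the trailing eigenvalues of a Gram matrix by the $k$-means cost. Zhang et al. (2008) and Oglic and Gärtner (2017) related Nyström errors to clustering errors. Li and Wu instead estimate differences of kernel entries, pass in turn to columns, blocks and the whole matrix, and apply singular value perturbation theory.

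For uniform column sampling, the closest work is that of Gittens (2011). He combines a deterministic estimate of Halko et al. (2011, Theorem 9.1) with the matrix Chernoff inequality without replacement (Tropp, 2011, Theorem 2.2). That inequality carries the difficulty. Its proof uses Lieb's concavity theorem, or the Golden–Thompson inequality in the approach of Ahlswede and Winter (2002), together with a comparison of sampling with and without replacement (Gross & Nesme, 2010). Li and Wu follow Gittens and add a Gaussian norm estimate. This extra step treats a zero-one sampling matrix as Gaussian, and so is not valid as written. The simplest valid earlier route known to us is to keep Gittens' argument and omit that step.

This paper makes two contributions. First, we observe that the inequality of Zha et al., used in feature space, gives the rank theorem in a few lines. Second, we prove the Nyström theorem without the results on which Gittens' argument depends. The probabilistic part needs only a one-step contraction and the Cauchy–Schwarz and Markov inequalities.

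Section 2 recalls the two theorems, and Sects. 3 and 4 prove them. Section 5 gives two examples concerning the published statements, and Sect. 6 concludes. Table 1 collects the notation.

**Table 1** Notation

| Notation | Description |
|---|---|
| $n,\ s,\ r$ | Numbers of samples, classes and reference vectors |
| $k,\ l$ | Target rank and number of sampled columns |
| $[r]$ | The set $\{1,\dots,r\}$ |
| $\sigma_j(A),\ \lambda_j(A)$ | Singular values and eigenvalues, in decreasing order |
| $[\![A]\!]_k$ | Singular value decomposition of $A$ truncated after $k$ terms |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $A\preceq B$ | $B-A$ is positive semidefinite |

## 2 The two low-rank bounds of Li and Wu

Let $\mathbf x_1,\dots,\mathbf x_n$ be unit vectors, and partition $[n]$ into $s<n$ nonempty classes $\mathcal I_q$ of sizes $n_q$. Let $\Delta$ be the matrix whose $i$-th column is $\mathbf x_i$ minus the centroid of its class. The Gaussian kernel matrix with scale $\sigma>0$ is

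$$K_{ij}=e^{-t_{ij}},\qquad t_{ij}=\frac{\|\mathbf x_i-\mathbf x_j\|_2^2}{2\sigma^2}\in\Big[0,\frac2{\sigma^2}\Big].$$

Theorem 4.2 of Li and Wu states that, for some $\zeta\in(-2/\sigma^2,0)$,

$$\frac{\sigma_{s+1}(K)}{\sigma_1(K)}\le 4\sqrt{n\max_q n_q}\;\frac{e^\zeta}{\sigma^2}\,\frac{\|\Delta\|_F}{\|K\|_2}.\tag{1}$$

For the second theorem, let $1\le k<l<r<n$, let $\widetilde K\in\mathbb R^{r\times n}$ be nonzero, and put $H=\widetilde K\widetilde K^T$. Choose an $l$-element subset $J\subset[r]$ uniformly at random, and let $S=I_r(:,J)$. The modified Nyström method with fixed rank (their Algorithm 5) computes an economized QR decomposition $HS=QR$ and approximates $H$ by

$$\widehat H=[\![\Pi H\Pi]\!]_k,\qquad \Pi=QQ^T.$$

Let the columns of $U_1\in\mathbb R^{r\times k}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $H$. Write $\mathbf u_i^T$ for the $i$-th row of $U_1$. For $0<\theta\le1$, set

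$$\gamma=\max_i\|\mathbf u_i\|_2^2,\qquad \mu_0=\frac{r\gamma}{k},\qquad L=\frac{l}{k\mu_0}=\frac l{r\gamma},\qquad \delta=k\Big(\frac{e^{\theta-1}}{\theta^\theta}\Big)^{L}.\tag{2}$$

Their Theorem 4.4 assumes that $U_1^TS$ has full row rank and states that, with probability at least $1-2\delta$,

$$\frac{\|H-\widehat H\|_2}{\|H\|_2}\le\Big(3+\frac{2c}{\delta\sqrt\theta}\Big)\frac{\sigma_{k+1}^2(\widetilde K)}{\sigma_1^2(\widetilde K)},\qquad c=1+\sqrt{\frac{r-1}r}+\sqrt{\frac{(r-1)(n-k)}{rl}}.\tag{3}$$

**Remark 1** The value of $\delta$ in (2) is the one derived in equations (73)–(74) of Li and Wu. Their theorem prints $e^\theta-1$ in place of $e^{\theta-1}$. Example 1 shows that the misprinted version is false.

## 3 On the numerical rank of the Gaussian kernel matrix

The Gaussian kernel is positive semidefinite, so $K=\Phi^T\Phi$ for some matrix $\Phi=[\phi_1,\dots,\phi_n]$. We approximate $\Phi$ rather than $K$.

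Define $\zeta$ by

$$e^\zeta=\max\frac{1-e^{-t_{ij}}}{t_{ij}},\tag{4}$$

where the maximum is over pairs in a common class with $t_{ij}>0$. Since $e^{-t}<(1-e^{-t})/t<1$ for $t>0$, we have $\zeta\in(-2/\sigma^2,0)$. If there is no such pair, take any $\zeta$ in this interval.

**Theorem 3.1** *With this $\zeta$,*

$$\sum_{j>s}\sigma_j(K)\le\frac{e^\zeta}{\sigma^2}\|\Delta\|_F^2\le\sqrt n\,\frac{e^\zeta}{\sigma^2}\|\Delta\|_F.$$

*In particular, (1) holds, even without the factor $4\sqrt{\max_q n_q}$.*

**Proof** For $i,j$ in a common class, (4) gives

$$\|\phi_i-\phi_j\|_2^2=2(1-e^{-t_{ij}})\le\frac{e^\zeta}{\sigma^2}\|\mathbf x_i-\mathbf x_j\|_2^2.$$

Replace each column of $\Phi$ by the centroid of its class, obtaining a matrix $\widehat\Phi$ of rank at most $s$. Any $p$ vectors with mean $\bar{\mathbf y}$ satisfy $\sum_i\|\mathbf y_i-\bar{\mathbf y}\|_2^2=\frac1{2p}\sum_{i,j}\|\mathbf y_i-\mathbf y_j\|_2^2$. The optimality of the truncated singular value decomposition, followed by two uses of this identity, yields

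$$\sum_{j>s}\sigma_j(K)=\sum_{j>s}\sigma_j^2(\Phi)\le\|\Phi-\widehat\Phi\|_F^2=\sum_{q=1}^s\frac1{2n_q}\sum_{i,j\in\mathcal I_q}\|\phi_i-\phi_j\|_2^2\le\frac{e^\zeta}{\sigma^2}\|\Delta\|_F^2.$$

Centering does not increase a sum of squares, so $\|\Delta\|_F^2\le\sum_i\|\mathbf x_i\|_2^2=n$. Dividing by $\sigma_1(K)=\|K\|_2$ gives (1). □

**Remark 2** In the proof of Li and Wu, $\zeta$ is the largest mean value point of the exponential between $-t_{zi}$ and $-t_{zj}$, over all $z$ and all $i,j$ in a common class. Formula (4) takes the same maximum over $z=i$ only. Our $\zeta$ is therefore no larger, and (1) also follows with their particular value. The first inequality in the last display is the $k$-means bound of Zha et al. (2001).

## 4 On the error of the modified Nyström method

Both steps of the proof concern the quantities

$$A=U_1^TSS^TU_1=\sum_{i\in J}\mathbf u_i\mathbf u_i^T,\qquad\lambda=\lambda_k(A).$$

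We first bound the error in terms of $\lambda$, and then show that $\lambda$ is unlikely to be small.

### 4.1 A deterministic bound

Estimates of the following kind are known; see Halko et al. (2011, Theorem 9.1) and Sorensen and Embree (2016, Lemma 4.2). For coordinate sampling, Pythagoras' theorem suffices.

**Lemma 4.1** *If $\lambda>0$, then $\|H-\widehat H\|_2\le\big(1+\sqrt{2/\lambda}\big)\lambda_{k+1}(H)$.*

**Proof** Let $\mathbf v=H(I-\Pi)\mathbf y$ with $\|\mathbf y\|_2=1$. Since $(I-\Pi)HS=0$, we have $S^T\mathbf v=0$, and so $U_1^T\mathbf v=U_1^T(I-SS^T)\mathbf v$. Also, $\|U_1^T(I-SS^T)\|_2^2=\|I-A\|_2=1-\lambda$. Hence

$$\lambda\|\mathbf v\|_2^2\le\|\mathbf v\|_2^2-\|U_1^T\mathbf v\|_2^2=\|(I-U_1U_1^T)H(I-\Pi)\mathbf y\|_2^2\le\lambda_{k+1}^2(H).$$

Thus $H(I-\Pi)$ and its transpose have norm at most $\lambda_{k+1}(H)/\sqrt\lambda$. The two terms on the right of

$$H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$$

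have orthogonal ranges, so $\|H-\Pi H\Pi\|_2\le\sqrt{2/\lambda}\,\lambda_{k+1}(H)$. It remains to add $\|\Pi H\Pi-\widehat H\|_2=\lambda_{k+1}(\Pi H\Pi)\le\lambda_{k+1}(H)$. □

### 4.2 A Kaczmarz argument for sampling without replacement

We run a relaxed Kaczmarz iteration with indices drawn from $J$ and look at it in two ways. Averaged over $J$, it contracts by a fixed factor for each new index. For fixed $J$, it converges slowly if $\lambda$ is small. Comparing the two gives a tail bound for $\lambda$.

**Lemma 4.2** *With $\delta$ as in (2), we have $\mathbb P\{\lambda\le\theta l/(2r)\}\le\delta$.*

**Proof** Put $T_i=I_k-\mathbf u_i\mathbf u_i^T/\gamma$ and $\rho=1-1/(r\gamma)$. Then $0\preceq T_i^2\preceq T_i\preceq I_k$. Since $\sum_{i=1}^r\mathbf u_i\mathbf u_i^T=I_k$, we also have $\sum_{i=1}^rT_i=r\rho I_k$. Hence every $k\times k$ matrix $M$ satisfies

$$\|T_iM\|_F^2\le\|M\|_F^2,\qquad\sum_{i=1}^r\|T_iM\|_F^2\le r\rho\|M\|_F^2.\tag{5}$$

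If $\rho=0$, all the $T_i$ vanish, so $\lambda=l/r$ and the claim is trivial. Assume $0<\rho<1$. Given $J$, draw $j_1,j_2,\dots$ independently and uniformly from $J$, and set

$$M_m=T_{j_m}\cdots T_{j_1},\qquad d_m=|\{j_1,\dots,j_m\}|,\qquad Z_m=\rho^{-d_m}\|M_m\|_F^2,$$

with $M_0=I_k$ and $d_0=0$.

First, condition on $j_1,\dots,j_m$, but not on $J$. Each index already seen comes next with probability $1/l$. By symmetry, the other indices have a common probability $b\le1/l$. The law of $j_{m+1}$ is therefore a mixture of two laws:

- With weight $rb$, it is uniform on $[r]$. By (5), the expected squared norm is then at most $\rho\|M_m\|_F^2$, while $d_{m+1}\le d_m+1$.
- With the remaining weight $d_m(1/l-b)$, it is uniform on the indices already seen. The norm then does not increase, and $d_{m+1}=d_m$.

In both cases the conditional mean of $Z_{m+1}$ is at most $Z_m$. Thus $\mathbb EZ_m\le Z_0=k$ for every $m$.

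Second, let $t=\log(1/\theta)$, and let $N$ be an independent Poisson variable with mean $tl$. Then $\mathbb EZ_N\le k$. Given $J$, the factors $T_{j_m}$ are independent with mean $I_k-A/(l\gamma)$, so

$$\mathbb E(M_N\mid J)=e^{-tl}\sum_{m\ge0}\frac{(tl)^m}{m!}\Big(I_k-\frac A{l\gamma}\Big)^m=e^{-tA/\gamma}.$$

Still given $J$, the numbers of visits to its $l$ elements are independent Poisson variables with mean $t$. Each element is missed with probability $\theta$, and hence

$$\mathbb E(\rho^{d_N}\mid J)=\big(\theta+(1-\theta)\rho\big)^l=\Big(1-\frac{1-\theta}{r\gamma}\Big)^l\le e^{(\theta-1)L}.$$

Finally, the Cauchy–Schwarz inequality gives

$$\theta^{2\lambda/\gamma}=\|e^{-tA/\gamma}\|_2^2\le\big(\mathbb E(\|M_N\|_F\mid J)\big)^2\le\mathbb E(Z_N\mid J)\;\mathbb E(\rho^{d_N}\mid J).$$

Averaging over $J$, we obtain $\mathbb E\,\theta^{2\lambda/\gamma}\le ke^{(\theta-1)L}$. If $\lambda\le\theta l/(2r)$, then $\theta^{2\lambda/\gamma}\ge\theta^{\theta L}$, so Markov's inequality proves the claim. □

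The error bound now follows from the two lemmas.

**Theorem 4.3** *With probability at least $1-\delta$, the matrix $U_1^TS$ has full row rank and*

$$\frac{\|H-\widehat H\|_2}{\|H\|_2}\le\Big(1+2\sqrt{\frac r{\theta l}}\Big)\frac{\sigma_{k+1}^2(\widetilde K)}{\sigma_1^2(\widetilde K)}.\tag{6}$$

*In particular, (3) holds with probability at least $1-\delta$, with or without conditioning on full row rank.*

**Proof** We may assume $\delta<1$. By Lemma 4.2, the event $\lambda>\theta l/(2r)$ has probability at least $1-\delta$. This event implies full row rank, so conditioning on full row rank cannot lower its probability. On it, Lemma 4.1 gives (6), because $\lambda_j(H)=\sigma_j^2(\widetilde K)$.

To deduce (3), note that $(r-1)(n-k)\ge(r-1)(r+1-k)\ge r(r-k)$. Therefore $c^2\ge1+(r-k)/l\ge r/l$, and $c/\delta\ge\sqrt{r/l}$. □

**Remark 3** Compared with (3), the prefactor in (6) has no $1/\delta$ and does not depend on $n$, and the failure probability is halved. Lemma 4.2 does not recover the full matrix Chernoff inequality, which allows the threshold $\theta l/r$ (Tropp, 2011, Lemma 3.4). As the proof above shows, that factor of two is not needed for (3).

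**Remark 4** The contraction (5) is the basic estimate for the randomized Kaczmarz method (Strohmer & Vershynin, 2009). Huang et al. (2022) use related stepwise norm estimates for general random products. Writing a matrix exponential as a Poisson average of powers is the classical uniformization device (Jensen, 1953), and the final use of Markov's inequality is Chernoff's. We have not seen these combined as in Lemma 4.2, where resampling from $J$ and the weight $\rho^{-d_m}$ replace both the trace inequality and the comparison of sampling models.

## 5 Two examples

The proofs above do not depend on this section.

**Example 1** We show that (3) fails if $\delta$ is replaced throughout by the misprinted value $\delta'=k\big((e^\theta-1)/\theta^\theta\big)^L$. Take $r=3$, $l=2$, $k=1$ and $\theta=0.01$. Since $1\le\mu_0\le3$, we have $10^{-4}<\delta'<0.05$.

Let the reference vectors be the coordinate vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Let the data be $\mathbf e_2$, $\mathbf e_3$ and $n-2$ copies of $\mathbf e_1$, and let $\widetilde K$ hold the Gaussian kernel values between reference vectors and data. The entries of $H$ are positive. By Perron's theorem $U_1$ has no zero entry, so $U_1^TS$ always has full row rank.

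As $\sigma\to0$, we have $H\to\operatorname{diag}(n-2,1,1)$. For $J=\{2,3\}$ we also have $\Pi\to\operatorname{diag}(0,1,1)$, so the left side of (3) tends to $1$. The limit of the right side is $O(n^{-1/2})$. For large $n$ and then small $\sigma$, the bound therefore fails with probability at least $1/3>2\delta'$.

**Example 2** Li and Wu also state a separate result on a block Kaczmarz solver, their Theorem 5.2. We do not reprove it, because it fails as stated. It asserts geometric mean-square convergence of the iterates to the solution of $\min_X\|BX-T\|_F$ whenever $B$ has full column rank. However, the solver starts from $X=0$ and uses only the half of each block whose columns have the largest norms. Take a single block and

$$B=\begin{pmatrix}2&0\\0&1\\0&0\end{pmatrix},\qquad T=\begin{pmatrix}0&0\\1&1\\0&0\end{pmatrix}.$$

Only the first column of $B$ is ever selected, so every iterate is zero and the relative error is always $1$. For a fixed paving without the halving step, convergence follows by applying Needell et al. (2015, Corollary 8) to each column of $T$.

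## 6 Concluding remarks

Both low-rank theorems of Li and Wu have elementary proofs that also improve their bounds. The rank theorem holds because the Gaussian feature map is Lipschitz, so the scatter within classes in feature space is controlled by that of the data. The Nyström theorem reduces to a lower bound on one eigenvalue, which an auxiliary Kaczmarz iteration supplies. We do not know whether a variant of this iteration can remove the factor of two in Lemma 4.2.
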